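# Finite Coding-Modulation Sets Slow Down Gibbs-Sampling Power Control Even at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed Gibbs sampling has been proposed for distributed power control with continuous transmit powers and finitely many coding-modulation schemes. The method relies on the sampler mixing quickly while the temperature is high. In this paper, we show that the steps of the rate function can prevent this. We consider lightly loaded networks with bounded link weights, at a temperature $K$ bounded away from zero, and measure time in sweeps. If interference is spread over $d$ links, the relaxation time is at least of order $\sqrt d/K^2$. With a smooth rate function, it would be bounded at high temperature. For a symmetric network of $n$ links and all $K$ above a constant, we prove that the relaxation time has exact order $1+n/K^4$. Finally, we give a $2n$-link network in which full power serves every link and which, without the power penalty, has no energy barrier. Started from zero power, the sampler leaves a constant fraction of its links unserved for order $n/\log n$ sweeps, under every nonincreasing temperature schedule that stays above the penalty coefficient.

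## I. Introduction

A radio can adjust its power almost continuously, but it has only a few coding-modulation schemes. Its rate is therefore a step function of its signal-to-interference-and-noise ratio (SINR). Zhou, Wu and Ying [1] designed an annealed Gibbs sampler for this setting and gave a convergence theorem under logarithmic cooling. They motivate annealing by the rapid mixing of the chain at high temperature, but do not quantify it.

One line of work studies the speed of such samplers in wireless networks. Qian, Zhang and Chiang [2] prove geometric convergence of a related power control algorithm, at a rate given by the second eigenvalue of the chain. For CSMA on a conflict graph, mixing is fast at low load [3] and can be slow at high load, where dominant schedules compete [4]. These results suggest that a hot sampler in a lightly loaded network is fast.

Another line of work concerns Gibbs samplers on continuous spaces. Mixing bounds are known for log-concave targets [5], convex bodies [6] and regular hierarchical models [7]. The Gibbs density of [1] belongs to none of these classes, since it jumps across a hyperplane for every link and every rate. The closest precedent is [8, Example 3.3]. There a two-block sampler slows down by a factor $n$ because an explicit parameter determines the support of $n$ latent variables. In power control there is no such parameter, the support is fixed, and the jumps become arbitrarily small as the temperature grows.

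In this paper, we ask whether the sampler of [1] has a high-temperature regime in which its speed does not depend on the number of interferers. The main results are as follows.

- In every lightly loaded network with bounded weights and non-negligible interference (Assumption 1), and for $K$ bounded away from zero, the relaxation time is at least $c\sqrt d/K^2$ sweeps. Here $d$ is the effective number of interferers. No symmetry is assumed.
- In the symmetric network of this class, the relaxation time has order $1+n/K^4$ for all $K$ above a constant. It is thus linear in $n$ at each such fixed temperature. It stays bounded exactly when $K$ is at least of order $n^{1/4}$.
- The slowdown also affects throughput during annealing. On an explicit network of $2n$ links, started from zero power, at least $n/9$ links remain unserved for $cn/\log n$ sweeps with high probability, although full power serves all links. This holds for every nonincreasing schedule that stays above the penalty coefficient.

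To our knowledge, these are the first bounds of this kind for this sampler.

## II. System Model

We use the model of [1] with one link per transmitter and fixed queue lengths $q_j$. Peak powers and direct gains are normalized to one, so a configuration of $n$ links is a vector $p\in[0,1]^n$. The SINR of link $j$ is $p_j/I_j$, where
$$I_j=\eta_j+\sum_k F_{jk}p_k,\qquad F_{jk}\ge0,\quad F_{jj}=0 .$$
The virtual SINR of [1] has the same form, with the non-neighbors absorbed into $\eta_j$. The rate function is
$$r(\gamma)=\sum_{m=1}^M\Delta_m\mathbf 1\{\gamma\ge\gamma_m\},$$
with $M\ge1$, $\Delta_m>0$ and $0<\gamma_1<\dots<\gamma_M$. At temperature $K=1/\beta$ and with power penalty $\epsilon\ge 0$, the Gibbs density is
$$\pi(p)\propto\exp\Big(\beta\sum_j\big[q_j\,r(p_j/I_j)-\epsilon p_j\big]\Big).$$

**Assumption 1.** For constants $\delta>0$ and $\bar\gamma>\gamma_M$, and all $j,k$:

1. $\delta\le q_j\le1/\delta$, $\eta_j\ge\delta$ and $\epsilon\le1/\delta$;
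2. $\bar\gamma(\eta_j+\sum_lF_{jl})\le1-\delta$ and $\bar\gamma\sum_lF_{lk}\le1-\delta$;
3. $\sum_{l,l'}F_{ll'}\ge\delta n$.

The second condition is the light load. It implies that all links obtain the top rate at full power. The third says that interference is not negligible. The *effective number of interferers* is
$$d=n\Big/\sum_{j,k}F_{jk}^2 .$$
For example, $d$ has order $d_0$ if each receiver hears $d_0$ comparable interferers with total gain of order one, as in a spread-spectrum system.

Except in Theorem 4 and its proof, we impose Assumption 1 and $0<\beta\le\bar\beta$ for a fixed $\bar\beta$. The constants $c,C>0$ depend only on $r,\delta,\bar\gamma,\bar\beta$ and may change from line to line.

Each link has a rate-one Poisson clock. When it rings, the link resamples its power from $\pi$ given the other powers. One unit of time is a *sweep*.

**Definition 1.** Let $\mathcal E_k(f)=\mathbb E\operatorname{Var}(f\mid p_{-k})$ and $\mathcal E=\sum_k\mathcal E_k$. The *relaxation time* is $t_{\rm rel}=\sup_f\operatorname{Var}(f)/\mathcal E(f)$.

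Taking $f=p_1$ shows that $t_{\rm rel}\ge1$.

Raising $p_k$ can only lower the other rates. Hence the conditional density $\rho$ of $p_k$ satisfies $\rho(u)\le C\rho(v)$ for $v<u$. This has two consequences:
$$\mathbb E\int_0^{p_k}\big(f(p)-f(p-he_k)\big)^2dh\le C\mathcal E_k(f),\tag{1}$$
$$\mathcal E_k(f)\le C\,\mathbb E(\partial f/\partial p_k)^2,\tag{2}$$
the second for $f$ absolutely continuous in $p_k$. For (1), use $\rho(u)(f(u)-f(v))^2\le2\rho(u)(f(u)-a)^2+C\rho(v)(f(v)-a)^2$, with $a$ the conditional mean. For (2), use $(f(u)-f(0))^2\le\int_0^uf'(v)^2dv$.

## III. Analysis

### A. General Networks

**Theorem 1.** *Under Assumption 1 and for $0<\beta\le\bar\beta$, we have $t_{\rm rel}\ge c\beta^2\sqrt d$.*

*Proof.* See Appendix A. ∎

*Remark 1:* The steps of $r$ are responsible. Suppose $r$ is replaced by a $C^2$ function on $[0,\infty)$. The mixed second derivatives of the objective are then bounded entrywise by $C(F+F^{\mathsf T}+F^{\mathsf T}F)$, so the Dobrushin influence matrix has row sums at most $C\beta$. The spectral gap is at least one minus the spectral radius of that matrix [10]. Thus $t_{\rm rel}\le2$ above a temperature that does not depend on $n$ or $d$.

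*Remark 2:* In [1], a random decision set $\mathcal D$ of conditionally independent links is updated in each slot, and $\mathcal D$ is independent of the powers. For each fixed $\mathcal D$, the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(f\mid p_{\mathcal D^c})\le\sum_{k\in\mathcal D}\mathcal E_k(f)$. The relaxation time in slots is therefore at least $t_{\rm rel}/\max_k\Pr(k\in\mathcal D)$.

### B. A Symmetric Network

Let $F_{jk}=g/n$ for $j\ne k$, $\eta_j=\eta$ and $q_j=q$. With $S=\sum_jp_j$, link $j$ meets the $m$th SINR requirement if and only if $p_j\ge\theta_m(S)$, where
$$\theta_m(s)=\frac{\gamma_m(\eta+gs/n)}{1+\gamma_mg/n}.$$

The mechanism is easy to describe here. The histogram of the powers has a step of height about $\beta$ at $\theta_1(S)$. The location of such a step can be estimated from $n$ samples with error about $1/(n\beta^2)$ [9]. The links that have not yet been updated therefore remember $S$, and the updates cannot move it far. The next lemma makes this precise.

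**Lemma 2.** *In the symmetric network under Assumption 1, let $\beta\le\bar\beta$, $n\ge C$ and $n\beta^4\ge1$. Then $\operatorname{Var}(S)\ge cn$, while $\mathbb E\operatorname{Var}(S\mid p_\Lambda)\le C\beta^{-4}$ for every set $\Lambda$ of $\lceil n/2\rceil$ links.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *In the symmetric network under Assumption 1, $t_{\rm rel}\ge c(1+n\beta^4)$ for $0<\beta\le\bar\beta$. Moreover, there is $\beta_0>0$, depending only on $r,\delta,\bar\gamma$, such that $t_{\rm rel}\le C(1+n\beta^4)$ for $0<\beta\le\beta_0$.*

*Proof.* See Appendix C. ∎

Since $d$ has order $n$ here, the temperature scale $d^{1/4}$ in Theorem 1 is sharp.

### C. Annealing

Consider $2n$ links in two groups $\mathcal A$ and $\mathcal B$ of equal size, with $r(\gamma)=\mathbf 1\{\gamma\ge1\}$. Now let $S=\sum_{i\in\mathcal A}p_i$, and set
$$I_i=\tfrac9{10},\ \ q_i=1\quad(i\in\mathcal A),\qquad I_j=\tfrac14+\tfrac{S}{2n},\ \ q_j=Q\quad(j\in\mathcal B).$$
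Full power serves every link. When $\epsilon=0$ there is no energy barrier. From any configuration, one can raise the powers in $\mathcal B$ to one and then those in $\mathcal A$, a link at a time, without ever decreasing the objective.

**Theorem 4.** *There are absolute constants $Q,c,n_0$ with the following property. Let $n\ge n_0$, and let $K(t)>0$ be any deterministic nonincreasing schedule with $K(t)\ge\epsilon$. Start the sampler on this network from $p=0$. With probability at least $1-1/n$, at least $n/9$ links of $\mathcal A$ have rate zero at every time $t\le cn/\log n$.*

*Proof.* See Appendix D. ∎

*Remark 3:* The schedule may depend on $n$, and for $\epsilon=0$ it is any nonincreasing one. The obstruction differs from the one in the classical theory [11], where the required cooling speed is set by the depths of local optima.

## IV. Discussion and Conclusion

The lower bounds above are polynomial and do not conflict with convergence as time tends to infinity. They concern the number of iterations that a super time slot of [1] must contain. Theorem 1 is informative when many comparable interferers share the interference. It says nothing when a few nearby transmitters dominate, since $d$ is then bounded.

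Two questions remain open. We do not know whether some network attains the order $\sqrt d$ at fixed temperature, since the symmetric network has order $d$. We also have not proved the upper bound of Theorem 3 for $\beta>\beta_0$.

In summary, continuous powers combined with finitely many rates slow the Gibbs sampler at every fixed temperature when interference is widely spread, even under light load. With a smooth rate function this does not happen at high temperature.

## Appendix A. Proof of Theorem 1

Call a nonnegative matrix *summable* if its row and column sums are at most $C$. Such matrices have operator norm at most $C$, and they are closed under sums, products and transposes. Below, $A$ denotes a summable matrix that does not depend on the state and may change from line to line.

We first pass to coordinates in which the thresholds do not move. This is a noncentered parametrization in the spirit of [8], used here only for the analysis.

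**Lemma 5.** *There are constants $Y>\gamma'>\gamma_M$ and a smooth bijection $p\mapsto y\in[0,Y]^n$ such that:*

1. *$y_j=p_j/I_j$ whenever either side is at most $\gamma'$;*
2. *$c\mathbf 1\{j=k\}\le\partial p_k/\partial y_j\le A_{kj}$, and $\|\partial y/\partial p\|\le C$;*
3. *$y$ has density proportional to $e^{U(y)}\prod_je^{\beta q_jr(y_j)}$, where $|\partial_jU|\le C$ and $|\partial_j\partial_kU|\le A_{jk}$.*

*Proof.* Put $Y=\bar\gamma+1$, $\alpha(u)=(u-\bar\gamma)^+$ and $b(u)=\min\{u,\bar\gamma(Y-u)\}$. Convolve $\alpha$ and $b$ with the same narrow, even, smooth probability kernel. They are then unchanged near $Y$ and on $[0,\gamma']$ for some $\gamma'>\gamma_M$, and $0\le b\le\bar\gamma$ on $[0,Y]$.

The map $u\mapsto\alpha(u)+b(u)I_j$ sends $[0,Y]$ onto $[0,1]$. Its derivative is an average of $I_j$ and $1-\bar\gamma I_j$, so it lies in $[\delta,C]$. Define $y_j$ by
$$p_j=\alpha(y_j)+b(y_j)I_j(p).$$
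This gives (i). For fixed $y$, the right side is a contraction of the cube, so $y$ determines $p$.

Let
$$R=(\mathrm{Id}-\operatorname{diag}(b(y_j))F)^{-1},\qquad G=FR,\qquad D_j=\alpha'(y_j)+b'(y_j)I_j .$$
Entrywise, $\mathrm{Id}\le R\le(\mathrm{Id}-\bar\gamma F)^{-1}$, and the last matrix is summable. Since $\partial p/\partial y=R\operatorname{diag}(D_j)$, we obtain (ii), and the density in (iii) holds with
$$U=\log\det R+\sum_l\log D_l-\beta\epsilon\sum_lp_l .$$
Writing $b'_k=b'(y_k)$, we have
$$\partial_kR_{lj}=b'_kR_{lk}G_{kj},\qquad\partial_kG_{lj}=b'_kG_{lk}G_{kj},\qquad\partial_kI_l=G_{lk}D_k,$$
and
$$\partial_jU=b'_jG_{jj}+\frac{\alpha''(y_j)+b''(y_j)I_j}{D_j}+D_j\sum_l\frac{b'_lG_{lj}}{D_l}-\beta\epsilon D_j\sum_lR_{lj}.$$
This is bounded. Differentiating again bounds the Hessian entrywise by $C(\mathrm{Id}+\bar G+\bar G^{\mathsf T}+\bar G^{\mathsf T}\bar G)$, where $\bar G=F(\mathrm{Id}-\bar\gamma F)^{-1}$. ∎

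In particular, the conditional density $\rho_j$ of $y_j$ given $y_{-j}$ lies in $[c,C]$. In the next lemma, norms are taken with respect to Lebesgue measure on $[0,Y]$.

**Lemma 6.** *Let $h_j=\psi_j(y_j)a_j$, where $\psi_j$ is bounded and $a_j$ is $1$ or $1/I_j$. Put $\bar h_j=\mathbb E[h_j\mid y_{-j}]$ and $t_j=h_j-\bar h_j$. Then*
$$\mathbb E\Big(\sum_jt_j\Big)^2\le C\sum_j\|\psi_j\|_2^2,\qquad\operatorname{Var}\Big(\sum_jh_j\Big)\le C\sum_j\big(\|\psi_j\|_2^2+t_{\rm rel}\|\psi_j\|_1^2\big).$$

*Proof.* Lemma 5 gives $|\partial_ka_j|\le A_{jk}$ and, for $k\ne j$, $|\partial_k\log\rho_j|\le A_{jk}$. Therefore
$$|\partial_k\bar h_j|\le A_{jk}\|\psi_j\|_1.\tag{3}$$
Also $\mathbb Et_j^2\le C\|\psi_j\|_2^2$ and $\mathbb E[|t_j|\mid y_{-j}]\le C\|\psi_j\|_1$.

For $k\ne j$, let $t_k^0$ be $t_k$ evaluated with $y_j=0$. Then $\mathbb Et_jt_k^0=0$, and $|t_k-t_k^0|\le A_{kj}(|\psi_k(y_k)|+\|\psi_k\|_1)$. Hence $|\mathbb Et_jt_k|\le A_{kj}\|\psi_j\|_1\|\psi_k\|_1$, which proves the first bound.

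By (3) and Lemma 5(ii), the gradient of $\sum_j\bar h_j$ with respect to $p$ has squared norm at most $C\sum_j\|\psi_j\|_1^2$. The second bound now follows from (2) and the definition of $t_{\rm rel}$. ∎

We now prove the theorem. Put $\tau=d^{-1/2}$. We may assume that $\tau\le c_1\beta^2$ for a small constant $c_1$, and that $t_{\rm rel}\le1/\tau$, since otherwise the claim is immediate. Let
$$\Psi(u)=(1-|u-\gamma_1|/\tau)^+,\qquad Z=\sum_j\Psi(y_j).$$
The support of $\Psi$ lies in $(0,\gamma')$ and contains no other threshold. By Lemma 5(i),
$$H_k:=\frac{\partial}{\partial p_k}\sum_{j\ne k}\Psi(y_j)=-\sum_jF_{jk}\frac{y_j\Psi'(y_j)}{I_j}.$$
Set $\xi_k=\mathbb EH_k$ and $\ell=\sum_k\xi_kp_k$. The test function is $f=\ell-Z$.

For fixed $y_{-j}$, the function $y_j\rho_j/I_j$ is at least $c$ near $\gamma_1$. It is $C$-Lipschitz on each side of $\gamma_1$ and jumps there by the factor $e^{\beta q_j\Delta_1}$. Hence
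$$\mathbb E[-y_j\Psi'(y_j)/I_j]\ge c\beta-C\tau\ge c\beta$$
if $c_1$ is small. It follows that $\xi_k\ge c\beta\sum_jF_{jk}\ge0$. By Assumption 1(iii), $|\xi|^2\ge c\beta^2n$.

To bound the variance, apply Lemma 6 with $h_j=\xi_jy_j$. Since $\partial\ell/\partial y_j\ge c\xi_j$,
$$\mathbb E[\ell\,t_j]=\xi_j\,\mathbb E\operatorname{Cov}(\ell,y_j\mid y_{-j})\ge c\xi_j^2 .$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}(\ell)\ge c|\xi|^4/|\xi|^2\ge c\beta^2n$. Lemma 6 also gives $\operatorname{Var}(Z)\le Cn(\tau+t_{\rm rel}\tau^2)\le Cn\tau$. Thus $\operatorname{Var}(f)\ge c\beta^2n$ if $c_1$ is small.

To bound $\mathcal E_k(f)$, treat the term $\Psi(y_k)$ separately and apply (2) to the rest, whose derivative is $\xi_k-H_k$. Lemma 6 yields
$$\mathcal E_k(f)\le2\,\mathbb E\Psi(y_k)^2+C\operatorname{Var}(H_k)\le C\tau+C(\tau^{-1}+t_{\rm rel})\sum_jF_{jk}^2 .$$
Summing over $k$ gives $\mathcal E(f)\le Cn(\tau+1/(\tau d))\le Cn\tau$. Therefore $t_{\rm rel}\ge c\beta^2/\tau$. ∎

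## Appendix B. Proof of Lemma 2

Let $n$ be large. The thresholds $\theta_m(s)$ then lie in $[c,1-c]$, are $c$-separated, and have slopes between $c/n$ and $C/n$. Put
$$w_s(u)=\exp\Big(\beta q\sum_m\Delta_m\mathbf 1\{u\ge\theta_m(s)\}-\beta\epsilon u\Big),$$
so that $\pi(p)\propto\prod_jw_S(p_j)$. Let $\zeta$ be the density of $S$, and let $\mu_s$ be the law of $p$ given $S=s$.

We have $\pi\le e^{Cn}$ and $\operatorname{vol}\{S\le xn\}\le(ex)^n$. So we can fix $\kappa\le1/8$ with
$$\pi\big(S\notin[2\kappa n,(1-2\kappa)n]\big)\le e^{-n}.\tag{4}$$
For $s\in J=[\kappa n,(1-\kappa)n]$, let $\nu_s$ be the density on $[0,1]$ proportional to $w_s(u)e^{\lambda(s)u}$, with $\lambda(s)$ chosen so that its mean is $s/n$.

**Lemma 7.** *The following hold on $J$.*

1. *$c\le\nu_s\le C$, and for $x=|t-s|/n$,*
$$c\beta^2x\le\int\log^2(\nu_t/\nu_s)\le C(\beta^2x+x^2).$$
2. *The marginal of $\mu_s$ on any set of at most $2n/3$ links has density at most $C$ with respect to the product of copies of $\nu_s$.*
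3. *$c\le\zeta(s)/(ze^{n\Phi(s/n)})\le C$, where $z$ does not depend on $s$ and $|\Phi''|\le C$. If $\beta$ is small enough, then $\Phi''\le-1$ on $[1/4,3/4]$, and the maximizer $s_0/n$ of $\Phi$ on this interval lies in $[0.4,0.6]$.*

*Proof.* Define
$$\Phi(x)=\min_\lambda\Big\{\log\int_0^1w_{nx}(u)e^{\lambda u}du-\lambda x\Big\}.$$
The minimizer is $\lambda(nx)$, and it is bounded because $c\le w_s\le C$. The expression in braces is smooth in $\lambda$, $\beta$, $x$ and the network parameters, which range over a compact set. Its second derivative in $\lambda$ is a variance, at least $c$. By the implicit function theorem, $\lambda(s)$ is $C/n$-Lipschitz and $\Phi$ is smooth in $(x,\beta)$, uniformly in the parameters. At $\beta=0$ we have $\Phi'(1/2)=0$ and $\Phi''=-1/\operatorname{Var}(\nu_{nx})\le-4$. This proves the statements about $\Phi$.

For $s<t$, the function $\log(\nu_t/\nu_s)$ equals
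$$-\beta q\sum_m\Delta_m\mathbf 1_{[\theta_m(s),\theta_m(t))}$$
plus an affine function of size $O(x)$. This gives the upper bound in (i). Within distance $cx$ of $\theta_1(s)$, it is an affine function plus a single jump of size $\beta q\Delta_1$. By scaling, its squared $L^2$ norm there is at least $c\beta^2x$.

By the local limit theorem [12, Ch. VII], for large $k$ the convolution $\nu_s^{*k}$ is at most $C/\sqrt k$ everywhere and at least $c/\sqrt k$ at its mean. The bounds are uniform because $c\le\nu_s\le C$ gives $|\hat\nu_s(t)|\le e^{-c\min(t^2,1)}$ and $\int|\hat\nu_s|^2\le C$. For a set $\Lambda$, the density in (ii) is $\nu_s^{*(n-|\Lambda|)}(s-\sum_\Lambda p_j)/\nu_s^{*n}(s)\le C$. Finally, $\zeta(s)\propto w_s^{*n}(s)=e^{n\Phi(s/n)}\nu_s^{*n}(s)$, which gives (iii). ∎

For $s\in[2\kappa n,(1-2\kappa)n]$ and $|t|\le\sqrt n$, part (iii) gives $\zeta(s+t)\zeta(s-t)\ge c\zeta(s)^2$. So $\zeta(s+t)+\zeta(s-t)\ge c\zeta(s)$, and integrating in $t$ gives $\zeta(s)\le C/\sqrt n$. With (4), this proves $\operatorname{Var}(S)\ge cn$.

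For the second claim, put $L=\beta^{-2}\le\sqrt n$. Split $J$ into consecutive intervals $J_k$ with lengths in $[L,2L]$, centers $s_k$ and probabilities $\pi_k=\pi(S\in J_k)$. Let $P_s$ be the product of copies of $\nu_s$ over $\Lambda$.

Since $c\le\nu_s\le C$, both the squared Hellinger distance and the $\chi^2$ divergence are comparable to the integral in Lemma 7(i). Therefore
$$\int\sqrt{P_{s_k}P_{s_l}}\le e^{-c|k-l|},\qquad\int\frac{P_s^2}{P_{s_k}}\le(1+C/n)^n\le C\quad(s\in J_k).$$
Let $\varphi_k$ be the sub-probability density of $p_\Lambda$ on the event $S\in J_k$, and let $E=\{P_{s_k}\le P_{s_l}\}$. Lemma 7(ii) and the Cauchy–Schwarz inequality give
$$\int_E\varphi_k\le C\pi_kP_{s_k}(E)^{1/2}\le C\pi_ke^{-c|k-l|}.$$
The same bound holds for $\int_{E^c}\varphi_l$, with $\pi_l$ in place of $\pi_k$.

Let $S'$ be a conditionally independent copy of $S$ given $p_\Lambda$, and let $\varphi$ be the density of $p_\Lambda$. Then
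$$\Pr(S\in J_k,S'\in J_l)=\int\frac{\varphi_k\varphi_l}{\varphi}\le\int\min(\varphi_k,\varphi_l)\le C(\pi_k+\pi_l)e^{-c|k-l|}.$$
Summing over $k,l$ and using (4), we get $2\,\mathbb E\operatorname{Var}(S\mid p_\Lambda)=\mathbb E(S-S')^2\le CL^2$. ∎

## Appendix C. Proof of Theorem 3

For bounded $n$, the density $\pi$ is bounded above and below, so $1\le t_{\rm rel}\le C$. Assume from now on that $n$ is large.

### Lower bound

We may assume $n\beta^4\ge1$. Run the stationary chain for time $1/2$. Since $e^{-1/2}>1/2$, with probability $1-e^{-cn}$ some set $\Lambda$ of $\lceil n/2\rceil$ links is not updated. Given the clocks, $p(0)$ and $p(1/2)$ both have law $\pi$ and agree on $\Lambda$. By the spectral theorem and Lemma 2,
$$2\big(1-e^{-1/(2t_{\rm rel})}\big)\operatorname{Var}(S)\le\mathbb E\big(S(1/2)-S(0)\big)^2\le4\,\mathbb E\operatorname{Var}(S\mid p_\Lambda)+n^2e^{-cn}\le C\beta^{-4}.$$
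The left side is at least $cn/t_{\rm rel}$, so $t_{\rm rel}\ge cn\beta^4$.

### Upper bound

Let $\beta\le\beta_0\le1$, where $\beta_0$ is small, and put $L=\min\{\beta^{-2},\sqrt n\}$. For bounded $f$, define $\bar f(s)=\mu_sf$ and $V(s)=\operatorname{Var}_{\mu_s}(f)$. Then
$$\operatorname{Var}(f)=\mathbb EV(S)+\operatorname{Var}\bar f(S).$$
We bound the two terms separately, as in the analysis of conservative dynamics [13].

We use the following fact twice. If a reversible kernel on a bounded set multiplies Lipschitz constants by at most $\vartheta$, then its norm on mean-zero $L^2$ functions is at most $\vartheta$. This follows from the spectral theorem, since Lipschitz functions are dense.

**Lemma 8.** $\mathbb EV(S)\le C\mathcal E(f)$.

*Proof.* Consider the chain on $\{S=s\}$ that resamples a uniformly chosen pair of powers given their sum. We couple two copies through quantiles, as in [14].

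Write $w=w_s$, extended by constants outside $[0,1]$. Then $w=1+O(\beta)$, and $w$ has total variation $O(\beta)$. Given the pair sum $v$, let $X(v,\xi)$ be the $\xi$-quantile of the first power. For $v\le1$ it solves
$$\Gamma(X,v)=\xi\,\Gamma(v,v),\qquad\Gamma(x,v)=\int_0^xw(u)w(v-u)\,du .$$
The function $\Gamma(x,v)-x$ is $O(\beta)$-Lipschitz in both variables. Hence the difference quotients of $X$ in $v$ equal $\xi+O(\beta)$ on $[0,1]$. By reflection they equal $1-\xi+O(\beta)$ on $[1,2]$.

Take $\xi$ uniform, so that $\mathbb E[\xi^2+(1-\xi)^2]=2/3$. Suppose two copies differ by a vector $a$ with $\sum_ia_i=0$, and both update the pair $i,j$ with the same $\xi$. By convexity, the new value of $a_i^2+a_j^2$ has mean at most
$$(2/3+C\beta)(a_i+a_j)^2\le\tfrac34(a_i+a_j)^2 .$$
The average of $a_ia_j$ over pairs is nonpositive. So one step multiplies $\mathbb E|a|^2$ by at most $1-1/(2n)$, and the spectral gap is at least $1/(4n)$. Integrating over $s$,
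$$\mathbb EV(S)\le4n\operatorname*{avg}_{i\ne j}\mathbb E\operatorname{Var}(f\mid p_{-ij},\,p_i+p_j).\tag{5}$$

Now fix $p_{-ij}$. The density of $(u,v)=(p_i,p_j)$ is within constant factors of a nonincreasing function of $u+v$. Such factors change expected conditional variances only by constants, so we may drop them. The law is then a mixture over $z$ of uniform laws on $\{(u,v)\in[0,1]^2:u+v\le z\}$.

In each component, $v$ given $u$ is uniform on $[0,\min(1,z-u)]$. This reversible kernel halves Lipschitz constants, so the maximal correlation of $u$ and $v$ is at most $1/2$. Moreover, $z$ is independent of $(u,v)$ given $u+v$. Hence
$$\mathbb E\operatorname{Var}(f\mid u+v)\le\mathbb E\operatorname{Var}(f\mid z)\le2\,\mathbb E\big[\operatorname{Var}(f\mid u,z)+\operatorname{Var}(f\mid v,z)\big].$$
Removing the conditioning on $z$ only increases the right side. Each term in (5) is therefore at most $C(\mathcal E_i(f)+\mathcal E_j(f))$. ∎

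The next lemma compares values of $\bar f$ at distance up to $L$. Let $J_1=[n/4,3n/4]$.

**Lemma 9.** *With the inner integral taken over $s,s-\ell\in J_1$,*
$$\frac1L\int_0^L\!\!\int\min\{\zeta(s),\zeta(s-\ell)\}\big(\bar f(s)-\bar f(s-\ell)\big)^2ds\,d\ell\le C\mathcal E(f).$$

*Proof.* For $s,t\in J_1$ with $|s-t|\le L$, let $\mu_{s,t}$ be the law on $\{S=s\}$ with density proportional to $\prod_iw_t(p_i)$. In this law the thresholds are frozen at their values for $t$.

We have $d\mu_{s,t}/d\mu_s=e^X/\mu_s(e^X)$, where $X$ is the sum of the terms $\log(w_t/w_s)(p_i)$, each centered under $\nu_s$. The terms are bounded and have $\nu_s$-variance at most $C\beta^2L/n\le C/n$. Split the links into two halves and apply the Cauchy–Schwarz inequality and Lemma 7(ii). This gives $\mu_s(e^{aX})\le C$ for $|a|\le4$. Since $\mu_s(e^X)\ge1/\mu_s(e^{-X})$, we obtain
$$\|d\mu_{s,t}/d\mu_s\|_{L^4(\mu_s)}\le C,\qquad|\mu_{s,t}f-\bar f(s)|^2\le CV(s).\tag{6}$$

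Let $0<h\le1/8$, with $s-h$ also in $J_1$ and within $L$ of $t$. Define
$$W=\frac1n\sum_i\frac{\mathbf 1\{p_i\ge h\}}{w_t(p_i)},\qquad W'=\frac1n\sum_i\frac{\mathbf 1\{p_i\le1-h\}}{w_t(p_i)}.$$
Both are at least $c$ whenever $S\in J_1$. The substitutions $p\mapsto p-he_i$ give the identity
$$\frac{\mu_{s-h,t}(W'f)}{\mu_{s-h,t}W'}=\frac1{\mu_{s,t}W}\,\mu_{s,t}\Big[\frac1n\sum_i\frac{\mathbf 1\{p_i\ge h\}}{w_t(p_i)}f(p-he_i)\Big].$$
By (6), the right side differs from $\mu_{s,t}(Wf)/\mu_{s,t}W$ by at most $C\sqrt{D_h(s)/n}$, where
$$D_h(s)=\sum_i\mu_s\big[\mathbf 1\{p_i\ge h\}(f(p)-f(p-he_i))^2\big].$$

Splitting into halves again gives $\|W-\bar W\|_{L^4(\mu_s)}\le C/\sqrt n$ for a constant $\bar W$. By Hölder's inequality and (6),
$$\Big|\frac{\mu_{s,t}(Wf)}{\mu_{s,t}W}-\mu_{s,t}f\Big|=\frac{|\mu_{s,t}[(W-\bar W)(f-\mu_{s,t}f)]|}{\mu_{s,t}W}\le C\sqrt{V(s)/n}.$$
The same holds for $W'$ at $s-h$. Therefore
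$$(\mu_{s,t}f-\mu_{s-h,t}f)^2\le\frac Cn\big[V(s)+V(s-h)+D_h(s)\big].$$

Take $N=\lceil8L\rceil$ steps of length $h=\ell/N$, with the thresholds frozen at the initial point $s$. Then apply (6) at $s-\ell$ to get
$$\big(\bar f(s)-\bar f(s-\ell)\big)^2\le CV(s-\ell)+\frac{CN}n\sum_{j=0}^N(V+D_h)(s-jh).$$
By Lemma 7(iii), $\zeta$ is unimodal on $J_1$ up to constants, so $\min\{\zeta(s),\zeta(s-\ell)\}\le C\zeta(s-jh)$. Integrate and use $N^2\le Cn$. The expression in the lemma is at most
$$C\,\mathbb EV(S)+C\int_0^{1/8}\mathbb ED_h(S)\,dh .$$
Lemma 8 and (1) complete the proof. ∎

We next bound the variance of $\bar f$ on $J_0=[n/3,2n/3]$. On $J_+=[s_0-\sqrt n,2n/3]$, Lemma 7(iii) gives $\zeta(s)\le C\zeta(s-\ell)$ for $0\le\ell\le L$. Choose a smooth probability density $k$ supported in $(0,L)$, with $k\le C/L$ and $|k'|\le C/L^2$, and put $\tilde f=k*\bar f$. Then
$$(\bar f-\tilde f)^2(s)+L^2\tilde f'(s)^2\le\frac CL\int_0^L\big(\bar f(s)-\bar f(s-\ell)\big)^2d\ell .$$

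A density $e^{-H}$ on an interval with $H''\ge1/n$ has Poincaré constant at most $n$ [15]. Apply this to $\tilde f$, using Lemma 7(iii) and Lemma 9. For some constant $a_+$ we get
$$\int_{J_+}(\bar f-a_+)^2\zeta\le CnL^{-2}\mathcal E(f).$$
The mirror argument gives the same bound on $J_-=[n/3,s_0+\sqrt n]$, with a constant $a_-$. By Lemma 7(iii), $J_+\cap J_-$ carries a fixed fraction of the mass of $J_0$. Hence $\phi=\bar f-a_+$ satisfies
$$\int_{J_0}\phi^2\zeta\le CnL^{-2}\mathcal E(f).\tag{7}$$

It remains to treat the tails, for which we use a Lyapunov function as in [16]. Draw $p$ from $\pi$, update one uniformly chosen link, and let $S'$ be the new sum. The pair $(S,S')$ is exchangeable and $|S'-S|\le1$.

The log-density of the new power has oscillation at most $C\beta(1+N_0)$, where $N_0$ counts the powers within $C/n$ of a threshold. Under $\mu_s$, condition on $p_j+p_k$ and on the remaining powers. This shows that $p_j$ has density at most $C/\min(u,1-u)$ at $u$. Thus $\mu_sN_0\le C$ for every $s$, and
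$$\mathbb E[S'-S\mid S=s]=\tfrac12-\tfrac sn+O(\beta).$$
For small $\beta_0$, the drift toward $n/2$ is at least $1/7$ outside $J_0$.

Let $\Omega(s)=e^{|s-n/2|/14}$. Then $\mathbb E[\Omega(S')/\Omega(S)\mid S]$ is at most $1-1/196$ outside $J_0$, and at most $2$ on $J_0$. Take expectations in
$$2\phi(S)\phi(S')\le\phi(S)^2\frac{\Omega(S')}{\Omega(S)}+\phi(S')^2\frac{\Omega(S)}{\Omega(S')}$$
to obtain
$$\frac1{196}\int_{J_0^c}\phi^2\zeta\le\frac{\mathcal E(\bar f(S))}n+\int_{J_0}\phi^2\zeta .$$
Finally, $\mathcal E_k(\bar f(S))\le2\mathcal E_k(f)+2\,\mathbb EV(S)$ for each $k$. Together with Lemma 8 and (7), this gives $\operatorname{Var}(f)\le CnL^{-2}\mathcal E(f)$. Since $nL^{-2}=\max\{1,n\beta^4\}$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

All constants in this appendix are absolute, and $Q\ge32$. Call $2n(p_j-1/4)$ the *tolerance* of a link $j\in\mathcal B$. That link is served exactly when $S$ is at most its tolerance.

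When a link of $\mathcal A$ with power $v$ is updated, its new power $u$ has density proportional to $e^{\beta\mathbf 1\{u\ge0.9\}}h(u)$. Here $h$ is nonincreasing, and it drops by a factor of at least $e^{\beta Q}$ whenever $S-v+u$ passes a tolerance.

We first study a single tolerance. Let $\sigma=12e^{\beta(1-Q)}$. Put $\omega(t)=\min\{1,(\sigma/t)^{1/4}\}$ for $0\le t\le1$, and $\omega(t)=0$ for $t>1$. For $\kappa>0$, define
$$\chi(x)=\begin{cases}\omega(-x),&x\le0,\\ \tfrac12\big(3-e^{-\kappa(x+1)}\big),&x>0.\end{cases}$$
Then $0\le\chi<3/2$, we have $\chi>1$ on $x>0$, and $\chi$ is nonincreasing in $\beta$.

**Lemma 10.** *Let $\beta\ge1$, and let $z\ge0.7n+2$ be a current tolerance. When a uniformly chosen link of $\mathcal A$ is updated, the expected change of $\chi(S-z)$ is:*

1. *zero, if $S<z-2$;*
2. *at most $e^{-\beta Q/8}$, if $z-2\le S\le z$;*
3. *at most $-e^{-\kappa(S-z+1)}$, if $S>z$ and $\kappa\ge4(\beta+4)$.*

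*Proof.* Part (i) holds because $S$ changes by at most one. In the other two cases $S\ge0.7n$, so the chosen link has $v\ge1/2$ with probability at least $0.4$.

For (ii), put $t=z-S$ and $a=t+v$. The new value of $\chi$ is $\omega(a-u)$ if $u\le a$, and is less than $3/2$ otherwise. Also $\Pr(u>a)\le e^{\beta-\beta Q}/a=\sigma/(12a)$. We distinguish three cases.

- If $a\le\sigma$, then $\omega(t)=1$, so the new value is at most $\frac32\omega(t)$.
- If $\sigma<a<1/2$, the density of $u$ is nonincreasing on $[0,a]$, while $\omega(a-u)$ is nondecreasing. The new mean is at most $(\frac43+\frac18)\omega(a)\le\frac32\omega(t)$.
- If $a\ge1/2$, the same argument on $[0,\min(a,1)]$ loses a factor $e^\beta$. The new mean is at most $2e^\beta\int_0^1\omega+\sigma/4\le3e^\beta\sigma^{1/4}\le e^{-\beta Q/8}$.

The first two cases have total probability at most $0.6$. Hence the new mean is at most $0.9\,\omega(t)+e^{-\beta Q/8}$.

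For (iii), put $x=S-z$. With probability at least $e^{-\beta}/10$ we have $v\ge1/2$ and $u\le1/4$. On this event, the new value of $3/2-\chi$ is at least $\frac12e^{-\kappa(x+3/4)}$. Its mean is therefore at least $\frac32e^{-\kappa(x+1)}$, while its old value is $\frac12e^{-\kappa(x+1)}$. ∎

Let $N=\lceil C_0\log n\rceil$, with $C_0\ge1$ chosen below. Put $s_k=0.7n+4Nk$ for $0\le k\le k_*=\lfloor n/(40N)\rfloor$, and let $T_k$ be the first time that $S>s_k$. A served link of $\mathcal A$ has power at least $0.9$, and $s_{k_*}\le0.8n$. So at least $n/9$ of these links are unserved before $T_{k_*}$. It suffices to show that $T_{k_*}\ge cn/\log n$.

*The hot phase.* While $\beta\le1$, each new power in $\mathcal A$ is stochastically dominated by the law with density proportional to $e^{\mathbf 1\{u\ge0.9\}}$, whose mean is below $0.6$. Couple the updates with independent samples from this law and apply Hoeffding's inequality at each update time. With probability $1-e^{-cn}$, either $T_0>n$ or $\beta(T_0)>1$. With probability $1-e^{-cn}$ we also have $T_0\ge1/2$, since fewer than $0.7n$ links of $\mathcal A$ are updated by time $1/2$.

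*Tolerances ahead of $S$.* Since $\beta\epsilon\le1$, an updated link of $\mathcal B$ has density at least $1/e$ on the powers that serve it. We may therefore generate its update as follows. Independently of everything else, with probability $1/e$, it receives a *mark* that is uniform on $[0,1]$. It adopts the mark as its power if that power serves it. In all other cases it samples from the residual law. We reveal all clocks and marks of $\mathcal B$ at time zero.

For $t\in\{\frac12,1,\dots,n\}$, call a link of $\mathcal B$ *$t$-steady* if it is updated in $(t-\frac12,t]$, its last such update is marked, and it is not updated in $(t,t+2]$. Links are $t$-steady independently, with constant probability. The tolerances of their marks are uniform on $[-n/2,3n/2]$.

Each of the $N$ cells $[s_k+4i-1,s_k+4i]$, $1\le i\le N$, thus contains such a tolerance with probability at least a constant. These events are negatively associated, so the Chernoff bound applies [17]. Choose $C_0$ large. Then with probability at least $1-2n^{-2}$, at least $c_0N+1$ cells are occupied for every $t$ and every $k<k_*$. The constants $c_0$ and $C_0$ do not depend on $Q$.

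Suppose that these good events hold and $T_k\le n$. Choose $t$ with $t\le T_k<t+\frac12$. The marks in these cells were adopted, because $S\le s_k$ before $T_k$. Hence there are tolerances
$$s_k+3\le z_0<\dots<z_m\le s_{k+1},\qquad c_0N\le m\le N,$$
with gaps at least $3$, that stay fixed during $[T_k,T_k+1]$.

*Crossing one level.* Put $b=\beta(T_k)>1$, $\kappa=24b$ and $\varepsilon_b=e^{-bQ/8}$. Define
$$D_0=1,\qquad D_{j+1}=\varepsilon_b^{-1}D_je^{-\kappa(z_{j+1}-z_j+1)},\qquad H=\sum_{j=0}^mD_j\chi(S-z_j).$$
At time $T_k$ we have $S\le s_k+1$, so $H=0$. Cooling can only decrease $H$.

While $\beta\le2b$, Lemma 10 bounds the expected increase of $H$ in one update of $\mathcal A$. It is at most $\varepsilon_b\le1$ if $S\le z_0$, and at most zero if $S>z_m$. If $z_j<S\le z_{j+1}$, it is at most
$$\varepsilon_bD_{j+1}-D_je^{-\kappa(z_{j+1}-z_j+1)}=0 .$$
Fix $Q$ so large that
$$D_m\ge\exp\big(bN(c_0Q/8-120)\big)\ge n^4 .$$
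The updates of $\mathcal A$ arrive at rate $n$, and $H\ge D_m$ when $S>z_m$. By optional stopping, the conditional probability that $S$ exceeds $z_m$ within one unit of time, while $\beta\le2b$, is at most $n^{-3}$.

If $b\ge\log n$, use instead $\chi(S-z_0)$, stopped when $S$ exceeds $z_0$. Parts (i) and (ii) of Lemma 10 need no upper bound on $\beta$. The probability of exceeding $z_0$ within one unit of time is then at most $n\varepsilon_b\le n^{-3}$.

*Conclusion.* By a union bound, the following holds with probability at least $1-1/n$. For every $k<k_*$ with $T_k\le n$, either $T_{k+1}\ge T_k+1$, or
$$1<\beta(T_k)<\log n\quad\text{and}\quad\beta(T_{k+1})>2\beta(T_k).$$
Since $\beta$ is nondecreasing, the second alternative occurs at most $1+\log_2\log n$ times. Therefore
$$T_{k_*}\ge\min\{n,\;k_*-1-\log_2\log n\}\ge cn/\log n .\qquad∎$$

## References

[1] S. Zhou, X. Wu, and L. Ying. Distributed power control and coding-modulation adaptation in wireless networks using annealed Gibbs sampling. arXiv:1108.5472, 2011.

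[2] L. P. Qian, Y. J. Zhang, and M. Chiang. Globally optimal distributed power control for nonconcave utility maximization. arXiv:1101.0204, 2011.

[3] L. Jiang, M. Leconte, J. Ni, R. Srikant, and J. Walrand. Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling. arXiv:1008.0227, 2010.

[4] A. Zocca, S. C. Borst, J. S. H. van Leeuwaarden, and F. R. Nardi. Delay performance in random-access grid networks. arXiv:1307.1532, 2013.

[5] F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

[6] Y. Kook and S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.

[7] F. Ascolani and G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. arXiv:2304.06993, 2023.

[8] O. Papaspiliopoulos, G. O. Roberts, and M. Sköld. A general framework for the parametrization of hierarchical models. *Statist. Sci.*, 22:59–73, 2007.

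[9] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[10] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 34, 2006.

[11] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13:311–329, 1988.

[12] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[13] S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.*, 156, 1993.

[14] A. Smith. A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.*, 24, 2014.

[15] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[16] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 13, 2008.

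[17] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13, 1998.
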